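# Exact rates of convergence for maximum likelihood estimation in the non-ergodic fractional Vasicek model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the maximum likelihood estimator of $(\alpha,\beta)$ in the model $dX_t=(\alpha-\beta X_t)\,dt+\gamma\,dB^H_t$, $X_0=x_0$, with $\beta<0$. Lohvinenko and Ralchenko (2019) found its weak limit for $H>1/2$. We prove convergence in total variation for all $H\in(0,1)$ and $x_0\in\mathbb R$, and find the exact rate and its constant. With $\tau=|\beta|T$, the rate is $\tau^{-\min(1/2,\,1-H)}$ if $x_0\ne\alpha/\beta$, and the square of this otherwise. We also construct an explicit approximating law whose error is of exact order $\tau^2e^{-\tau}$. Finally, we show that the chi-square approximation of the likelihood ratio statistics has error of exact order $\tau e^{-\tau}$, and we identify its leading term.

## 1 Introduction

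The subject of this paper is the fractional Vasicek process, that is, the solution of

$$dX_t=(\alpha-\beta X_t)\,dt+\gamma\,dB^H_t,\qquad X_0=x_0\in\mathbb R, \tag{1}$$

where $B^H$ is a fractional Brownian motion with Hurst index $H\in(0,1)$. For $H=1/2$ this is the interest rate model of Vasicek [22]. Other values of $H$ allow for long memory or for roughness. One path is observed on $[0,T]$, and the drift parameters $\alpha$ and $\beta$ are to be estimated.

For $\alpha=0$, the maximum likelihood estimator (MLE) was studied by Kleptsyna and Le Breton [10], and its limit law for $\beta<0$ was found by Tanaka [19]. With both parameters unknown, the ergodic case $\beta>0$ is treated in [5, 11, 12]. Tanaka, Xiao and Yu [20] considered every sign of $\beta$ and the whole range of $H$. For $\beta<0$ their result, as reported in [13], required $x_0=\alpha/\beta$. Lohvinenko and Ralchenko [13, Theorem 1] removed this condition for $H>1/2$. They proved that

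$$\big(T^{1-H}(\widehat\alpha_T-\alpha),\ e^{-\beta T}(\widehat\beta_T-\beta)\big)$$

converges weakly to a pair of independent variables. The first is normal, and the second is a ratio of normal variables. Weak limits of least squares estimators were obtained in [3, 7, 24].

Quantitative results exist for related problems. They include Berry–Esseen bounds in the ergodic fractional Vasicek model [6], and Cramér-type moderate deviations for explosive autoregressions [9] and for the explosive Vasicek model with Brownian noise [8]. We know of no rate of convergence for the MLE in (1) when $\beta<0$ and $H\neq1/2$.

We prove three results for all $H\in(0,1)$, $x_0\in\mathbb R$, $\alpha\in\mathbb R$ and $\beta<0$. Put $\tau=|\beta|T$.

1. The normalized MLE is close in total variation to an explicit function of three correlated normal variables. The error is of exact order $\tau^2e^{-\tau}$ (Theorem 1).

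2. The limit theorem of [13] holds in total variation. The distance to the limit is asymptotic to an explicit positive constant times the rate in the table below. The same is true of the distance between the joint law and the product of its marginals (Theorem 2).

| | $x_0\ne\alpha/\beta$ | $x_0=\alpha/\beta$ |
|---|---|---|
| $H\le1/2$ | $\tau^{-1/2}$ | $\tau^{-1}$ |
| $H>1/2$ | $\tau^{H-1}$ | $\tau^{2H-2}$ |

3. The likelihood ratio statistics for $\beta$ and for $(\alpha,\beta)$ are within $C\tau e^{-\tau}$ of their chi-square limits, where $C$ depends only on $H$. The leading error term is explicit and nonzero (Theorem 3).

The proofs do not use the moment generating functions of [13]. We split the path into an exponential with a random amplitude and a remainder of bounded variance. This device goes back to White [23] and Anderson [1], and is used for fractional noise in [3, 7]. We then estimate total variation by localized integration by parts, in the spirit of [2, 15]. The main new step is an expansion conditional on the amplitude. It remains useful when the amplitude is exponentially small, and these rare values determine the errors in Theorems 1 and 3.

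Section 2 introduces the estimators and the notation. Section 3 gives an exact representation of the estimators and the conditional expansion. The main results are stated and proved in Section 4. The appendices contain a special function estimate and two lemmas on total variation.

## 2 Preliminaries

The parameters $H$ and $\gamma>0$ are known. Put

$$h=H-\tfrac12,\qquad \sigma^2=\tfrac12\Gamma(2H+1),\qquad c_H=2\sigma^2\sin\pi H,$$

$$\lambda_H=\frac{2H\,\Gamma(3-2H)\Gamma(H+1/2)}{\Gamma(3/2-H)},\qquad w_t=\lambda_H^{-1}t^{2-2H}.$$

The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2[0,T]$. We identify a density with its measure, write $\|\cdot\|_1$ for the total variation norm, and put $d_{TV}(\mu,\nu)=\frac12\|\mu-\nu\|_1$. A random variable in $d_{TV}$ stands for its law. The standard normal density on $\mathbb R^d$ is $\phi_d$, and $\phi=\phi_1$.

Unless stated otherwise, the constants $C$, the constants in $O(\cdot)$, and a sufficiently large threshold $\tau_0\ge1$ depend only on $H$. The symbols $\sim$ and $o(\cdot)$ refer to $T\to\infty$ with all other parameters fixed.

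For $f$ Hölder continuous of order greater than $\max(h,0)$, define

$$\mathcal Kf(t)=\frac{t^h}{\sqrt{c_H}\,\Gamma(1-h)}\,\frac{d}{dt}\int_0^t(t-s)^{-h}s^{-h}f(s)\,ds .$$

In particular, $\mathcal K1(t)=(dw_t/dt)^{1/2}$. We use two standard facts, valid for all $H\in(0,1)$; see [14, 17, 21].

First, there is a Wiener process $W$, generating the same filtration as $B^H$, and a deterministic kernel $z_H$ such that

$$B^H_t=\int_0^tz_H(t,s)\,dW_s,\qquad \int_0^tz_H(t,s)\,\mathcal Kf(s)\,ds=\int_0^tf(s)\,ds .$$

Thus $\mathcal K$ is injective. Writing $W(k)=\int_0^Tk\,dW$, we get for deterministic $f$ and $f_0\in C^1[0,T]$

$$\mathbb E\Big[W(\mathcal Kf)\int_0^Tf_0\,dB^H\Big]=\int_0^Tf(s)f_0(s)\,ds. \tag{2}$$

Second, by the Girsanov theorem, the log-likelihood ratio of $(\alpha',\beta')$ with respect to the true value $(\alpha,\beta)$ is

$$L_T(\alpha',\beta')=\int_0^T\mathcal Kf\,dW-\tfrac12\|\mathcal Kf\|^2,\qquad f=\frac{\alpha'-\alpha-(\beta'-\beta)X}{\gamma}. \tag{3}$$

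Since $X$ is a.s. non-constant, $L_T$ has a unique maximizer $(\widehat\alpha_T,\widehat\beta_T)$ in $\mathbb R^2$. This is the MLE, and for $H>1/2$ it is the estimator of [13, Eq. (9)]. The likelihood ratio statistics for $(\alpha,\beta)$ and for $\beta$ are

$$\Lambda_{2,T}=2\max_{\alpha',\beta'}L_T(\alpha',\beta'),\qquad \Lambda_{1,T}=\Lambda_{2,T}-2\max_{\alpha'}L_T(\alpha',\beta).$$

From now on $\beta<0$. Introduce

$$\tau=|\beta|T,\qquad m=\frac{|\beta|^H}{\gamma\sigma}\Big(x_0-\frac\alpha\beta\Big),\qquad \bar\alpha=\frac{|\beta|^{H-1}\alpha}{\gamma},\qquad \varepsilon_\tau=2\sqrt{\sin\pi H}\;e^{-m^2/2}\,\tau e^{-\tau}.$$

The normalized error $\mathcal E_T$ and the map $R_m$ are defined by

$$\mathcal E_T=\left(\frac{T^{1-H}(\widehat\alpha_T-\alpha)}{\gamma\sqrt{\lambda_H}},\ \frac{e^{-\beta T}(\widehat\beta_T-\beta)}{2|\beta|\sqrt{\sin\pi H}}\right),\qquad R_m(x_1,x_2,x_3)=\Big(x_1,\ \frac{x_2}{m+x_3}\Big).$$

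Let $N=(N_1,N_2,N_3)$ be a standard normal vector. In this notation, [13, Theorem 1] states that $\mathcal E_T\to R_m(N)$ weakly if $H>1/2$. The variable $\zeta$ of that theorem is $(m+N_3)/(2|\beta|\sqrt{\sin\pi H})$.

Finally, let $g$ be the image of the function $e^t$ under $\mathcal K$; it is given explicitly in Appendix A. Define orthonormal functions $e_1,e_2\in L^2[0,T]$ and numbers $j_T$ and $n_T>0$ by

$$e_1(t)=\frac{\mathcal K1(t)}{\sqrt{w_T}}=\sqrt{2-2H}\;T^{H-1}t^{-h},\qquad g=j_Te_1+n_Te_2 .$$

Put

$$r_T=\frac{j_T}{n_T},\qquad \ell_T=\frac{e^T}{\sqrt{2c_H}\,n_T},\qquad q_T=\frac1{\sigma\sqrt{w_T}},$$

and, dropping the subscripts,

$$\Sigma_T=\begin{pmatrix}1+r^2& r\ell& q(1+r^2)\\ r\ell&\ell^2& qr\ell\\ q(1+r^2)& qr\ell&1\end{pmatrix}. \tag{4}$$

This matrix depends only on $H$ and $T$.

**Remark 1.** By self-similarity, the process $|\beta|^HX_{t/|\beta|}/\gamma$, $0\le t\le\tau$, solves (1) with $(\alpha,\beta,\gamma)$ replaced by $(\bar\alpha,-1,1)$. This change of variables sends a candidate value $(\alpha',\beta')$ to $(|\beta|^{H-1}\alpha'/\gamma,\ \beta'/|\beta|)$ and preserves likelihood ratios. Hence it leaves $m$, $\mathcal E_T$, $\Lambda_{1,T}$ and $\Lambda_{2,T}$ unchanged. In the proofs we may therefore take $\beta=-1$, $\gamma=1$, $T=\tau$ and $\alpha=\bar\alpha$.

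## 3 Auxiliary results

Throughout this section $\beta=-1$, $\gamma=1$ and $T\ge\tau_0$. We begin with the deterministic quantities.

**Lemma 1.** *We have*

$$r_T=2\sqrt{\frac{1-H}{T}}\,\big(1+O(T^{-1})\big),\qquad \ell_T=1+\frac{(3/2-H)^2}{T}+O(T^{-2}),\qquad q_T=\frac{\sqrt{\lambda_H}}\sigma\,T^{H-1}.$$

*In particular, $\Sigma_T$ tends to the identity matrix $I$.*

*Proof.* Integrating the expansion (17) of Appendix A gives

$$\|g\|^2=\frac{e^{2T}}{2c_H}\Big(1-\frac{2h^2}T+O(T^{-2})\Big),\qquad j_T=e^T\sqrt{\frac{2-2H}{c_HT}}\,\big(1+O(T^{-1})\big).$$

It remains to use $n_T^2=\|g\|^2-j_T^2$ and $h^2+2(1-H)=(3/2-H)^2$. ∎

Put $Y=X+\alpha$ and $y=x_0+\alpha=\sigma m$. Then $dY_t=Y_t\,dt+dB^H_t$, and so

$$Y_t=e^tZ-V_t,\qquad Z=y+\int_0^Te^{-s}\,dB^H_s,\qquad V_t=\int_t^Te^{t-s}\,dB^H_s .$$

Consequently,

$$\mathcal KY=Zg-v,\qquad v=\mathcal KV. \tag{5}$$

The process $v$ is centered Gaussian and does not depend on $x_0$ or $\alpha$.

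**Lemma 2.** *We have $\operatorname{Var}Z=\sigma^2+O(e^{-T})$ and $\mathbb E\|v\|^2\le CT$.*

*Proof.* Let

$$U_t=\int_t^\infty e^{t-s}\,dB^H_s=\int_0^\infty e^{-s}(B^H_{t+s}-B^H_t)\,ds.$$

In law, this is a time-reversed stationary fractional Ornstein–Uhlenbeck process. By [4], it has spectral density $\frac{c_H}{2\pi}|x|^{1-2H}(1+x^2)^{-1}$, and hence variance $\sigma^2$. The second representation shows that

$$\big(\mathbb E(U_t-U_s)^2\big)^{1/2}\le C\min(1,|t-s|^H).$$

Since $Z-y=U_0-e^{-T}U_T$, the first claim follows. Further, $v=\mathcal KU-e^{-T}U_T\,g$ and $\|g\|\le Ce^T$. So it suffices to prove

$$\mathbb E(\mathcal KU(t))^2\le C\big(1+t^{-2\max(h,0)}\big),\qquad t>0. \tag{6}$$

For $h=0$ the operator $\mathcal K$ is the identity. For $h>0$, the Marchaud form of the fractional derivative gives

$$\mathcal KU(t)=U_t\,\mathcal K1(t)+\frac{h}{\sqrt{c_H}\,\Gamma(1-h)}\int_0^t\Big(\frac ts\Big)^h\frac{U_t-U_s}{(t-s)^{1+h}}\,ds .$$

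We apply Minkowski's inequality in $L^2(\Omega)$. The first term and the integral over $(0,t/2)$ contribute at most $Ct^{-h}$. The integral over $(t/2,t)$ contributes at most $C\int_0^\infty\min(1,u^H)u^{-1-h}du<\infty$.

For $h<0$,

$$\mathcal KU(t)=\frac1{\sqrt{c_H}\,\Gamma(-h)}\int_0^t\Big(\frac st\Big)^{-h}(t-s)^{-1-h}\,U_s\,ds,$$

and $(s/t)^{-h}\le1$. The part with $t-s\le1$ is bounded in $L^2(\Omega)$ by Minkowski's inequality. The spectral density of $U$ is now bounded, so the remaining part has variance at most $C\int_1^\infty u^{-2-2h}du<\infty$. This proves (6). ∎

Let $\xi_i=W(e_i)$, $i=1,2$, so that $\xi=(\xi_1,\xi_2)$ is standard normal. Let $\mathcal I$ be the Skorokhod integral of $v$ over $[0,T]$ with respect to $W$. It is a double Wiener–Itô integral, and $\mathbb E\mathcal I^2\le2\,\mathbb E\|v\|^2$. Define

$$A_1=\frac{\langle v,e_1\rangle}{\sqrt T},\qquad A_2=\frac{\langle v,e_2\rangle}{\sqrt T},\qquad A_3=\frac{\|v\|^2}T-A_1^2,\qquad A_4=\frac{\mathcal I}{\sqrt T}-A_1\xi_1,$$

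$$z_*=\frac T{n},\qquad \theta=\frac{z_*}Z,\qquad \eta=\frac\theta{\sqrt T},\qquad D=1-2\eta A_2+\eta^2A_3 .$$

Two perturbations $F=(F_1,F_2)$ and $\widetilde F=(\widetilde F_1,\widetilde F_2)$ of $\xi$ are given by

$$F_2=\frac{\xi_2-\theta-\eta A_4}{D},\qquad F_1=\xi_1+\eta A_1F_2,\qquad \widetilde F=\Big(\xi_1,\ \frac{\xi_2-\theta-\eta A_4}{\sqrt D}\Big). \tag{7}$$

**Lemma 3.** *Almost surely $D>0$, and*

$$\widehat\beta_T-\beta=-\frac{F_2}{nZ},\qquad \sqrt{w_T}\,\big(\widehat\alpha_T-\alpha+\alpha(\widehat\beta_T-\beta)\big)=F_1-rF_2,$$

$$\Lambda_{1,T}=\widetilde F_2^{\,2},\qquad \Lambda_{2,T}=|\widetilde F|^2 .$$

*Proof.* By (5), the component of $\mathcal KY$ along $e_1$ is $\omega=jZ-\sqrt TA_1$, and

$$\|\mathcal KY-\omega e_1\|^2=n^2Z^2-2nZ\sqrt TA_2+TA_3=n^2Z^2D.$$

This is positive because $Y$ is not constant.

The process $\mathcal KY$ is adapted and square integrable, so its Itô and Skorokhod integrals agree. The Skorokhod integral of $Zg$ equals $ZW(g)-\operatorname{Cov}(Z,W(g))$; see [16, Sec. 1.3] for both facts. By (2), the covariance equals $T$. Therefore

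$$\int_0^T\mathcal KY\,dW=Z(j\xi_1+n\xi_2)-T-\mathcal I=\omega\xi_1+nZ(\xi_2-\theta-\eta A_4).$$

In (3) we have $f=u_1+u_2Y$, where $u_1=\alpha'-\alpha+\alpha(\beta'-\beta)$ and $u_2=\beta-\beta'$. With $s=\sqrt{w_T}\,u_1+\omega u_2$, we obtain

$$L_T=s\xi_1-\tfrac12s^2+u_2\,nZ(\xi_2-\theta-\eta A_4)-\tfrac12u_2^2\,n^2Z^2D .$$

The maximum equals $|\widetilde F|^2/2$ and is attained at $s=\xi_1$, $u_2=F_2/(nZ)$. At this point

$$\sqrt{w_T}\,u_1=\xi_1-\frac{\omega F_2}{nZ}=F_1-rF_2.$$

Under the constraint $u_2=0$, the maximum equals $\xi_1^2/2$. ∎

We now prepare to condition on $Z$. By (2),

$$k_1:=\operatorname{Cov}(Z,\xi_1)=\frac{1-e^{-T}}{\sqrt{w_T}},\qquad k_2:=\operatorname{Cov}(Z,\xi_2)=z_*-rk_1. \tag{8}$$

Both tend to zero. Hence $Z=y+k_1\xi_1+k_2\xi_2+k_3\xi_3$, where $k_3\to\sigma$ and $\xi_3=W(e_3)$ for a unit vector $e_3$ orthogonal to $e_1,e_2$. The density of $(\xi,Z)$ is

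$$p(x,z)=\phi_2(x)\,\frac1{k_3}\,\phi\Big(\frac{z-y-k_1x_1-k_2x_2}{k_3}\Big),\qquad x\in\mathbb R^2,\ z\in\mathbb R. \tag{9}$$

Let $\mathcal G$ be the $\sigma$-field generated by the variables $W(k)$ with $k\perp e_1,e_2,e_3$. It is independent of $(\xi,Z)$.

**Lemma 4.** *Each $A_i$ is a polynomial of degree at most two in $(\xi_1,\xi_2,Z-y)$ with $\mathcal G$-measurable coefficients. These coefficients are bounded in absolute value by a $\mathcal G$-measurable variable $M\ge1$ with $\mathbb EM^6\le C$.*

*Proof.* Each $A_i$ lies in the sum of the Wiener chaoses of order at most two. Lemma 2 and the Gaussian inequality $\mathbb E\|v\|^4\le3(\mathbb E\|v\|^2)^2$ give $\mathbb EA_i^2\le C$.

Expand $A_i$ in Hermite polynomials of $(\xi_1,\xi_2,\xi_3)$. Only degrees up to two occur. The coefficients are $\mathcal G$-measurable, lie in the same sum of chaoses, and have bounded second moments. By hypercontractivity [16, Sec. 1.4], their sixth moments are bounded too. Finally, $\xi_3$ is a linear combination of $\xi_1$, $\xi_2$ and $Z-y$ with bounded coefficients. ∎

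Let $G$ stand for either $F$ or $\widetilde F$. For $z\neq0$, substitute $(x,z)$ for $(\xi,Z)$ in (7), using Lemma 4. This gives a $\mathcal G$-measurable random function $G(x,z)$, which we set to zero where $D\le0$. In it, $\theta=z_*/z$ and $\eta=\theta/\sqrt T$ are numbers. By independence,

$$\mathsf P(G\in B,\ Z\in dz)=\mu_z(B)\,dz,\qquad \mu_z(B)=\mathbb E\int_{\mathbb R^2}\mathbf 1_B(G(x,z))\,p(x,z)\,dx .$$

The next lemma is the main step of the paper.

**Lemma 5.** *(i) There is a polynomial $Q$ of degree at most four, with coefficients bounded by $C$, with the following property. Put*

$$\psi(x,z)=\partial_{x_2}p(x,z)+T^{-1/2}Q(x,z-y)\,p(x,z),$$

$$\varrho_z=\mu_z-p(\cdot,z)-\theta\,\mathbf 1_{\{|\theta|\le1\}}\,\psi(\cdot,z).$$

*Then $\|\varrho_z\|_1\le C\min(1,\theta^2)$ for all $z\ne0$ and all $y$.*

*(ii) Fix $y$ and $\theta\ne0$, and put $z=z_*/\theta$ and $p_0=\phi(m)/\sigma$. Then $\mu_z$ converges in total variation to $p_0\,\phi(x_1)\phi(x_2+\theta)\,dx$ as $T\to\infty$.*

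*Proof.* (i) Both $\mu_z$ and $p(\cdot,z)$ have mass at most $C$, so we may assume $|\theta|\le1$.

Fix $z$ and the $\mathcal G$-measurable coefficients, and regard all quantities as functions of $x$. For a smooth function $f$, let $[f](x)$ be the sum of the absolute values of its partial derivatives of orders $0,1,2,3$ at $x$. Note that $[f_1f_2]\le C[f_1][f_2]$. Put

$$S(x)=M\big(1+|x|^2+(z-y)^2\big)\ge1.$$

By Lemma 4 and (9),

$$[A_i]+[x_2]+[S]\le CS,\qquad [p]\le CS^2p .$$

Consider the compact set $K=\{x:|\theta|S^2\le c_0\}$, where $c_0\in(0,1)$ will be small. On $K$ we have $[D-1]\le C|\theta|S$. If $c_0$ is small enough, then $|D-1|\le1/2$ on $K$, and Taylor's formula gives there

$$[D^{-\kappa}-1-2\kappa\eta A_2]\le C\theta^2S^2,\qquad \kappa\in\{\tfrac12,1\}. \tag{10}$$

Let $\Psi(x)=G(x,z)-x$, and define

$$\Psi_0=(0,-1)+T^{-1/2}\times\begin{cases}(A_1x_2,\ 2A_2x_2-A_4),& G=F,\\ (0,\ A_2x_2-A_4),& G=\widetilde F.\end{cases}$$

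We have $[\Psi_0]\le CS^2$ everywhere. Inserting (10) into (7), we get

$$[\Psi-\theta\Psi_0]\le C\theta^2S^3,\qquad [\Psi]\le C|\theta|S^2\qquad\text{on }K. \tag{11}$$

The constants in (11) do not depend on $c_0$. We now fix $c_0$, depending only on $H$, so that also $[\Psi]\le1/2$ on $K$.

Take a smooth function $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. Put $\chi=\chi_0(|\theta|S^2/c_0)$. This function is supported in $K$, and

$$[\chi]\le C,\qquad [1-\chi]\le C\,\mathbf 1_{\{2|\theta|S^2\ge c_0\}}\le C\min(|\theta|S^2,\ \theta^2S^4).$$

Since $\chi\Psi-\theta\Psi_0=\chi(\Psi-\theta\Psi_0)-(1-\chi)\theta\Psi_0$, it follows that $[\chi\Psi-\theta\Psi_0]\le C\theta^2S^4$ everywhere. Write $G_*$ for the image of a measure under $G(\cdot,z)$. Then

$$\begin{aligned}\|G_*p-p+\theta\operatorname{div}(p\Psi_0)\|_1&\le\|G_*(\chi p)-\chi p+\operatorname{div}(\chi p\Psi)\|_1+2\|(1-\chi)p\|_1\\&\quad+\big\|\operatorname{div}\big(p(\chi\Psi-\theta\Psi_0)\big)\big\|_1\\&\le C\theta^2\int_{\mathbb R^2}S^6p\,dx .\end{aligned}$$

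Here the first term on the right is estimated by (11) and Lemma 6 of Appendix B.

Now take expectations. By Lemma 4 and (9), $\mathbb E\int S^6p\,dx\le C$ uniformly in $z$ and $y$. The function $\psi=-\operatorname{div}(p\,\mathbb E\Psi_0)$ has the stated form. This proves (i).

(ii) In this part the constants may depend on $\theta$. Put $\Psi(x)=G(x,z)+(0,\theta)-x$. For $c_0$ small enough, (7) gives $[\Psi]\le C|\eta|S^2\le1/2$ on $\{|\eta|S^2\le c_0\}$. Use the cut-off $\chi=\chi_0(|\eta|S^2/c_0)$, for which $1-\chi\le C|\eta|S^2$. The second bound of Lemma 6 yields

$$\mathbb E\,\|(\mathrm{id}+\Psi)_*p-p\|_1\le C|\eta|\,\mathbb E\int_{\mathbb R^2} S^4p\,dx\le CT^{-1/2}.$$

Thus $\mu_z$ is within $CT^{-1/2}$ of the density $p(x_1,x_2+\theta,z)$. Since $z\to0$, formula (9) shows that $p(\cdot,z)\to p_0\phi_2$ in $L^1$. ∎

We record three consequences of (9) and Lemma 1. First,

$$\|\psi(\cdot,z)\|_1+\|\partial_z\psi(\cdot,z)\|_1\le Ce^{-(z-y)^2/C}. \tag{12}$$

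Second, if $y$ is fixed, $T\to\infty$ and $z\to z_0$, then

$$\psi(\cdot,z)\to\frac1\sigma\,\phi\Big(\frac{z_0-y}\sigma\Big)\,\partial_{x_2}\phi_2\qquad\text{in }L^1(\mathbb R^2). \tag{13}$$

Third, $z_*=2\sigma\sqrt{\sin\pi H}\;\ell\,Te^{-T}$. Hence

$$z_*\le CTe^{-T},\qquad \log(1/z_*)\sim T,\qquad \sqrt{2\pi}\,p_0z_*\sim\varepsilon_T. \tag{14}$$

**Corollary 1.** *Let $G=F$ or $G=\widetilde F$. Then $d_{TV}((G,Z),(\xi,Z))\le CT^2e^{-T}$. For fixed $y$,*

$$d_{TV}\big((G,Z),(\xi,Z)\big)\sim\mathsf P(G_2Z<0)-\mathsf P(\xi_2Z<0)\sim\frac{T\varepsilon_T}\pi .$$

*Proof.* The difference of the two laws is

$$\varrho_z(dx)\,dz+\frac{z_*}z\,\psi(x,z)\,\mathbf 1_{\{|z|\ge z_*\}}\,dx\,dz.$$

By Lemma 5(i), $\int\|\varrho_z\|_1dz\le Cz_*$. By (12), we may discard the region $|z|>1$ and replace $\psi(x,z)$ by $\psi(x,0)$ on $|z|\le1$, at a further cost of $Cz_*$. What remains is

$$\frac{z_*}z\,\psi(x,0)\,\mathbf 1_{\{z_*\le|z|\le1\}}\,dx\,dz .$$

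Half the norm of this measure, and its value on $\{x_2z<0\}$, are respectively

$$z_*\log\frac1{z_*}\int|\psi(x,0)|\,dx\qquad\text{and}\qquad z_*\log\frac1{z_*}\int(-\operatorname{sgn}x_2)\,\psi(x,0)\,dx .$$

Both integrals are bounded by (12). By (13), both tend to $p_0\sqrt{2/\pi}$. Now apply (14). ∎

## 4 Main results

We return to general $\beta<0$ and $\gamma>0$. For $\tau\ge\tau_0$, let $N^\tau$ be a centered normal vector with the covariance matrix $\Sigma_\tau$ of (4). Our first result says that replacing $N$ by $N^\tau$ in the limit law makes the error exponentially small.

**Theorem 1.** *Let $H\in(0,1)$, $\beta<0$ and $\alpha,x_0\in\mathbb R$. For $\tau\ge\tau_0$,*

$$d_{TV}\big(\mathcal E_T,R_m(N^\tau)\big)\le C(1+|\bar\alpha|)\,\tau^2e^{-\tau},$$

*where $C$ and $\tau_0$ depend only on $H$. The order is exact:*

$$d_{TV}\big(\mathcal E_T,R_m(N^\tau)\big)\sim\frac2\pi\sqrt{\sin\pi H}\;e^{-m^2/2}\,\tau^2e^{-\tau},\qquad T\to\infty .$$

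*Proof.* We normalize as in Remark 1. By Lemma 3, $\mathcal E_T=\Xi(F,Z)$, where

$$\Xi(x,z)=(x_1-rx_2+\varkappa u,\ u),\qquad u=-\frac{\ell\sigma x_2}z,\qquad \varkappa=-2\alpha\sqrt{w_T\sin\pi H}\;e^{-T}.$$

A measurable map does not increase total variation distance. Also, the set $\{x_2z<0\}$ is the preimage under $\Xi$ of $\{u>0\}$. Hence Corollary 1 shows that $d_{TV}(\mathcal E_T,\Xi(\xi,Z))$ is at most $CT^2e^{-T}$ and is asymptotic to $T\varepsilon_T/\pi$. It remains to prove that

$$d_{TV}\big(\Xi(\xi,Z),R_m(N^T)\big)\le C(1+|\alpha|)\,T^{2-H}e^{-T}. \tag{15}$$

By (8) and Lemma 2, the centered normal vector

$$\big(\xi_1-r\xi_2,\ -\ell\xi_2,\ (Z-y)/\sigma\big)$$

has covariance matrix $\Sigma_T+O(Te^{-T})$. By Lemma 7 of Appendix B, replacing this vector by $N^T$ costs at most $CTe^{-T}$. The replacement turns $\Xi(\xi,Z)$ into $(N^T_1+\varkappa u,\ u)$, where now $u=N^T_2/(m+N^T_3)$.

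Given $(N_2^T,N_3^T)$, the variable $N_1^T$ is normal with variance at least $1/2$. So removing the shift $\varkappa u$ costs at most $C\,\mathbb E\min(1,|\varkappa u|)$.

Given $N^T_2$, the variable $N_3^T$ has a density bounded by $C$. So $\mathsf P(|u|>s)\le C/s$ for $s>0$, uniformly in $m$. With $b=T^{1-H}e^{-T}$ we have $|\varkappa|\le C|\alpha|b$, and therefore

$$\mathbb E\min(1,|\varkappa u|)\le C(1+|\alpha|)\,\mathbb E\min(1,b|u|)\le C(1+|\alpha|)\,b\log(e/b).$$

This proves (15). ∎

Next we find the exact rate in the limit theorem of [13]. Put $\Delta_T=d_{TV}(\mathcal E_T,R_m(N))$. Let $\Delta_T^{\rm ind}$ be the total variation distance between the law of $(\widehat\alpha_T,\widehat\beta_T)$ and the product of its marginals. Define

$$\delta_\tau=\tau^{-\min(1/2,\,1-H)},$$

$$a_1=2\sqrt{1-H}\;\mathbf 1_{\{H\le1/2\}},\qquad a_2=\frac{\sqrt{\lambda_H}}\sigma\,\mathbf 1_{\{H\ge1/2\}},\qquad a_3=\big(\tfrac32-H\big)^2\,\mathbf 1_{\{H\le1/2\}} .$$

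**Theorem 2.** *Let $H\in(0,1)$, $\beta<0$ and $\alpha,x_0\in\mathbb R$. For $\tau\ge\tau_0$,*

$$\Delta_T\le C\big(\delta_\tau+|\bar\alpha|\,\tau^2e^{-\tau}\big).$$

*(i) If $x_0\ne\alpha/\beta$, then $\Delta_T\sim\Delta_T^{\rm ind}\sim C_1\delta_\tau$, where*

$$C_1=\frac1{\sqrt{2\pi}}\int_{\mathbb R}\left|\int_{\mathbb R}|z|\,\big(a_1uz+a_2(z-m)\big)\,\phi(uz)\,\phi(z-m)\,dz\right|du>0 .$$

*For $H<1/2$, this constant equals $\frac2\pi\sqrt{1-H}\,\operatorname{erf}(|m|/\sqrt2)$.*

*(ii) If $x_0=\alpha/\beta$, then*

$$\Delta_T\sim C_2\,\delta_\tau^2,\qquad \Delta_T^{\rm ind}\sim\frac{2(a_1^2+a_2^2)}{\pi\sqrt{2\pi e}}\,\delta_\tau^2 .$$

*Here, with $\Theta$ uniform on $(-\pi,\pi)$ and independent of $N_1$,*

$$C_2=\tfrac12\,\mathbb E\Big|\tfrac12(N_1^2-1)\big(a_1^2+(a_2^2-a_1^2)\cos\Theta\big)+a_1a_2N_1^2\sin\Theta-a_3\cos\Theta\Big|>0 .$$

*For $H>1/2$, this constant equals $2\lambda_H/(\pi\sigma^2\sqrt{2\pi e})$.*

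*Proof.* By Theorem 1, we may replace $\mathcal E_T$ by $R_m(N^\tau)$, both in the joint law and in the marginals. Below, $r,\ell,q$ are evaluated at $\tau$, and $\delta=\delta_\tau$. By Lemma 1,

$$\frac r\delta\to a_1,\qquad \frac q\delta\to a_2,\qquad \frac{\ell^2-1}{2\delta^2}\to a_3 .$$

The matrix $E=\Sigma_\tau-I$ has entries

$$E_{11}=r^2,\qquad E_{22}=\ell^2-1,\qquad E_{33}=0,$$

$$E_{12}=r+O(\delta^3),\qquad E_{13}=q+O(\delta^3),\qquad E_{23}=rq+O(\delta^4).$$

By Lemma 7, the density of $N^\tau$ equals

$$(1+P_1+P_2+P_3)\,\phi_3+O(\delta^3)\qquad\text{in }L^1(\mathbb R^3), \tag{16}$$

where

$$\begin{aligned}P_1&=x_1(rx_2+qx_3),\\ P_2&=\tfrac12(x_1^2-1)\big((rx_2+qx_3)^2-r^2-q^2\big),\\ P_3&=\tfrac12r^2(x_1^2-1)+\tfrac12(\ell^2-1)(x_2^2-1)+rq\,x_2x_3 .\end{aligned}$$

This gives the uniform bound on $\Delta_T$.

The product of the marginals of $R_m(N^\tau)$ is the image under $R_m$ of the normal law obtained by setting $E_{12}=E_{13}=0$. The density of that law is $(1+P_3)\phi_3+O(\delta^3)$. Up to $O(\delta^3)$, therefore, $2\Delta_T$ is the norm of the image of $(P_1+P_2+P_3)\phi_3$ under $R_m$, and $2\Delta^{\rm ind}_T$ is the norm of the image of $(P_1+P_2)\phi_3$.

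(i) The terms $P_2$ and $P_3$ contribute $O(\delta^2)$. The image of $P_1\phi_3$ has density $x_1\phi(x_1)\big(rf_1(u)+qf_2(u)\big)$, where

$$f_1(u)=u\int_0^\infty z^2\phi(uz)\big(\phi(z-m)-\phi(z+m)\big)\,dz,\qquad f_2(u)=\int_{\mathbb R}|z|(z-m)\,\phi(uz)\,\phi(z-m)\,dz .$$

Since $\mathbb E|N_1|=\sqrt{2/\pi}$, both equivalences follow.

The function $f_1$ is odd and has the sign of $mu$. Integrating first in $u$ gives $\|f_1\|_1=\sqrt{2/\pi}\,\operatorname{erf}(|m|/\sqrt2)$. The function $f_2$ is even and continuous, and $f_2(0)=\phi(0)\operatorname{erf}(m/\sqrt2)\ne0$. Thus $f_1$ and $f_2$ are linearly independent, so $C_1>0$. The value of $\|f_1\|_1$ gives the formula for $H<1/2$.

(ii) Now $m=0$. The reflection $(x_2,x_3)\mapsto(-x_2,-x_3)$ preserves $R_0$ and changes the sign of $P_1$. So the image of $P_1\phi_3$ vanishes.

For any polynomial $P$, the norm of the image of $P\phi_3$ is $\mathbb E\,\big|\mathbb E[P(N)\mid N_1,\Theta]\big|$, where $\Theta=2\arctan(N_2/N_3)$. In polar coordinates,

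$$\mathbb E[N_2^2\mid\Theta]=1-\cos\Theta,\qquad \mathbb E[N_3^2\mid\Theta]=1+\cos\Theta,\qquad \mathbb E[N_2N_3\mid\Theta]=\sin\Theta .$$

Hence, in $L^1(\Omega)$,

$$\begin{aligned}\delta^{-2}\,\mathbb E[P_2(N)\mid N_1,\Theta]&\to\tfrac12(N_1^2-1)\big((a_2^2-a_1^2)\cos\Theta+2a_1a_2\sin\Theta\big),\\ \delta^{-2}\,\mathbb E[P_3(N)\mid N_1,\Theta]&\to\tfrac12a_1^2(N_1^2-1)-a_3\cos\Theta+a_1a_2\sin\Theta .\end{aligned}$$

Adding the two limits gives $C_2$. The trigonometric factor in the first limit has amplitude $a_1^2+a_2^2$. Moreover, $\mathbb E|N_1^2-1|=4/\sqrt{2\pi e}$ and $\mathbb E|\cos\Theta|=2/\pi$. This gives the constant for $\Delta^{\rm ind}_T$, and also the value of $C_2$ for $H>1/2$. For $H\le1/2$, the average over $\Theta$ of the sum of the two limits is $\frac12a_1^2(N_1^2-1)\not\equiv0$. So $C_2>0$ in this case too. ∎

**Remark 2.** The proof shows that the difference between the law of $\mathcal E_T$ and its limit, divided by $\delta_\tau$ in case (i) and by $\delta_\tau^2$ in case (ii), converges in norm to a nonzero signed measure. Therefore the bivariate Kolmogorov distance has the same exact order. Taking more terms of Lemma 7 in (16) gives an expansion of the law of $\mathcal E_T$, in total variation, with an error of any prescribed power of $\delta_\tau$.

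**Remark 3.** The change of rate at $H=1/2$ reflects two sources of dependence. The coefficient $r$, of order $\tau^{-1/2}$, measures the failure of the regressors $\mathcal K1$ and $g$ to be orthogonal. The coefficient $q$, of order $\tau^{H-1}$, is asymptotically the correlation between the score for $\alpha$ and the amplitude $Z$. The second dominates exactly when the noise has long memory.

Our last result concerns the likelihood ratio statistics. For them, all errors of polynomial order disappear. Let $\chi^2_d$ denote the chi-square law with $d$ degrees of freedom, and put

$$s_k=\frac{\Gamma(k-1/2)}{2\sqrt\pi\,k!},\qquad k\ge1.$$

These are the Taylor coefficients of $1-\sqrt{1-x}$, so they sum to one.

**Theorem 3.** *Let $H\in(0,1)$, $\beta<0$, $\alpha,x_0\in\mathbb R$ and $d\in\{1,2\}$. For $\tau\ge\tau_0$,*

$$d_{TV}(\Lambda_{d,T},\chi^2_d)\le C\tau e^{-\tau},$$

*where $C$ and $\tau_0$ depend only on $H$. Moreover, in total variation norm,*

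$$\operatorname{Law}(\Lambda_{d,T})=(1-\varepsilon_\tau)\,\chi^2_d+\varepsilon_\tau\sum_{k\ge1}s_k\,\chi^2_{d+2k}+o(\varepsilon_\tau),\qquad T\to\infty .$$

*Proof.* We normalize as in Remark 1 and apply Lemma 5 with $G=\widetilde F$. Integrate over $z$, and substitute $z=z_*/\theta$ in the term containing $\varrho_z$. This gives

$$\frac{\operatorname{Law}(\widetilde F)-\phi_2}{z_*}=\int_{\mathbb R}\varrho_{z_*/\theta}\,\frac{d\theta}{\theta^2}+\int_{z_*}^\infty\frac{\psi(\cdot,z)-\psi(\cdot,-z)}z\,dz .$$

The first integrand has norm at most $C\min(1,\theta^{-2})$. By (12), the second has norm at most $C$ for $z\le1$, and at most $C(e^{-(z-y)^2/C}+e^{-(z+y)^2/C})$ for $z>1$. So the right-hand side is bounded uniformly in $y$. The first claim follows from Lemma 3 and (14).

Now fix $y$. The same bounds justify dominated convergence. By (13), the second integral converges to a multiple of $\partial_{x_2}\phi_2$. By Lemma 5(ii) and (13), the first converges in norm to

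$$p_0\int_{\mathbb R}\Big(\phi(x_1)\phi(x_2+\theta)-\phi_2(x)-\theta\,\mathbf 1_{\{|\theta|\le1\}}\,\partial_{x_2}\phi_2(x)\Big)\frac{d\theta}{\theta^2}.$$

Take images under $x\mapsto x_2^2$ if $d=1$, and under $x\mapsto|x|^2$ if $d=2$. The image of $\partial_{x_2}\phi_2$ is zero, because this function is odd in $x_2$. The image of $\phi(x_1)\phi(x_2+\theta)$ is the noncentral chi-square law

$$\sum_{k\ge0}e^{-\theta^2/2}\,\frac{(\theta^2/2)^k}{k!}\,\chi^2_{d+2k}.$$

For $k\ge1$,

$$\int_{\mathbb R}e^{-\theta^2/2}\,\frac{(\theta^2/2)^k}{k!}\,\frac{d\theta}{\theta^2}=\frac{\Gamma(k-1/2)}{\sqrt2\,k!}=\sqrt{2\pi}\,s_k .$$

Therefore

$$\operatorname{Law}(\Lambda_{d,T})-\chi^2_d=\sqrt{2\pi}\,p_0z_*\sum_{k\ge1}s_k\big(\chi^2_{d+2k}-\chi_d^2\big)+o(z_*),$$

and (14) completes the proof. ∎

**Remark 4.** For every $x>0$ and $k\ge1$ we have $\chi^2_{d+2k}([0,x])<\chi^2_d([0,x])$. Thus the order $\tau e^{-\tau}$ is exact. The coverage probability of the confidence set $\{\Lambda_{d,T}\le x\}$ falls short of its nominal level $\chi^2_d([0,x])$ by

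$$(1+o(1))\,\varepsilon_\tau\sum_{k\ge1}s_k\Big(\chi_d^2([0,x])-\chi^2_{d+2k}([0,x])\Big).$$

The upper bound in Theorem 3 is uniform in $\alpha$, $\beta$, $\gamma$ and $x_0$. So these confidence sets remain asymptotically exact when the parameters vary with $T$, provided that $\beta<0$ and $|\beta|T\to\infty$.

## A The transform of the exponential function

The beta integral shows that $\mathcal K$ maps $t^k$ to $c_H^{-1/2}\,\frac{\Gamma(k+1-h)}{\Gamma(k+1-2h)}\,t^{k-h}$. Hence

$$g(t)=\frac1{\sqrt{c_H}}\sum_{k\ge0}\frac{\Gamma(k+1-h)}{\Gamma(k+1-2h)\,k!}\,t^{k-h}=\frac{\Gamma(1-h)}{\sqrt{c_H}\,\Gamma(1-2h)}\;t^{-h}\,{}_1F_1(1-h;1-2h;t).$$

For $a,b>0$, Kummer's function satisfies [18, Eq. 13.7.1]

$${}_1F_1(a;b;t)=\frac{\Gamma(b)}{\Gamma(a)}\,e^t\,t^{a-b}\Big(1+\frac{(1-a)(b-a)}t+O(t^{-2})\Big),\qquad t\to\infty .$$

Thus $g(t)=O(t^{-h})$ near zero, and

$$g(t)=\frac{e^t}{\sqrt{c_H}}\Big(1-\frac{h^2}t+O(t^{-2})\Big),\qquad t\to\infty. \tag{17}$$

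## B Two lemmas on total variation

We use the notation $[f]$ from the proof of Lemma 5. The constants in this appendix do not depend on $H$.

**Lemma 6.** *Let $\rho\in C_c^\infty(\mathbb R^2)$. Let $\Psi$ be an $\mathbb R^2$-valued function that is smooth near $\operatorname{supp}\rho$ and satisfies $[\Psi]\le1/2$ on $\operatorname{supp}\rho$. Then*

$$\|(\mathrm{id}+\Psi)_*\rho-\rho+\operatorname{div}(\rho\Psi)\|_1\le C\int[\Psi]^2[\rho]\,dx,\qquad \|(\mathrm{id}+\Psi)_*\rho-\rho\|_1\le C\int[\Psi][\rho]\,dx .$$

*Proof.* Let $f$ be smooth with $|f|\le1$, and let $\Psi'$ be the Jacobian matrix of $\Psi$. For $s\in[0,1]$, put

$$\Phi_s=\mathrm{id}+s\Psi,\qquad u_s=(I+s\Psi')^{-1}\Psi,\qquad J(s)=\int f(\Phi_s)\,\rho\,dx .$$

We have $\partial_s(f\circ\Phi_s)=u_s\cdot\nabla(f\circ\Phi_s)$. Integration by parts gives

$$J'(s)=-\int f(\Phi_s)\operatorname{div}(\rho u_s)\,dx,$$

$$J''(s)=\int f(\Phi_s)\Big(\operatorname{div}\big(u_s\operatorname{div}(\rho u_s)\big)-\operatorname{div}(\rho\,\partial_su_s)\Big)\,dx .$$

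On $\operatorname{supp}\rho$, the derivatives of $u_s$ in $x$ of orders $0,1,2$ are bounded by $C[\Psi]$. The derivatives of $\partial_su_s=-(I+s\Psi')^{-1}\Psi'u_s$ of orders $0,1$ are bounded by $C[\Psi]^2$. Hence

$$|J(1)-J(0)-J'(0)|\le C\int[\Psi]^2[\rho]\,dx,\qquad |J(1)-J(0)|\le C\int[\Psi][\rho]\,dx .$$

Taking the supremum over $f$ proves both bounds. ∎

**Lemma 7.** *Let $\phi_\Sigma$ be the centered normal density on $\mathbb R^3$ with covariance matrix $\Sigma$. Let $E,E'$ be symmetric matrices with operator norms $|E|,|E'|\le1/2$, and put $\mathcal D_E=\frac12\sum_{i,j}E_{ij}\partial_i\partial_j$. Then, for every integer $K\ge1$,*

$$\|\phi_{I+E}-\phi_{I+E'}\|_1\le C|E-E'|,\qquad \Big\|\phi_{I+E}-\sum_{k=0}^{K-1}\frac{\mathcal D_E^k\phi_3}{k!}\Big\|_1\le C(K)\,|E|^K .$$

*Proof.* Taking Fourier transforms shows that $\partial_s\phi_{\Sigma+sE}=\mathcal D_E\phi_{\Sigma+sE}$. Each partial derivative of $\phi_\Sigma$ is bounded in $L^1$, uniformly over $|\Sigma-I|\le1/2$. Both claims follow from Taylor's formula along the corresponding segments. ∎
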